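\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\st}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{One and a Half $n\log n$ Comparators are Necessary\\
when Sorting $n$ Inputs (up to Lower-Order Terms)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves that every sorting network on $n$ inputs has at least
$\frac32 n\log_2 n-O(n\log\log n)$ comparators. To our knowledge, the best
leading constant published so far is $1.12$, obtained by Kahale, Leighton, Ma,
Plaxton, Suel and Szemer\'edi in 1995. The new bound is asymptotic, and it
settles no further small instance of the optimal-size problem.
The proof combines two counts. One follows the effect of a single flipped
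input bit through the network. The other follows the differences between two
inputs with the same number of ones, at all distance scales. An inequality for
pairs of monotone Boolean functions links the two. No computer search is
involved.
\end{abstract}

\section{Introduction}

A sorting network sorts $n$ values by a sequence of compare-and-exchange
operations that is fixed before the values are seen. The values travel along
$n$ channels, and each comparator puts the values on two of the channels in
order. The optimal-size problem asks for $S(n)$, the least number of
comparators with which all inputs can be sorted~\cite{Knuth73}.

Exact answers have come slowly. Floyd and Knuth~\cite{FK73} determined $S(n)$
for $n\le 8$. Codish, Cruz-Filipe, Frank and Schneider-Kamp~\cite{CCFS14}
proved that $S(9)=25$ and $S(10)=29$, and Harder~\cite{Harder20} that
$S(11)=35$ and $S(12)=39$. Recent computer-assisted proofs by Tomar, reported
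in~\cite{Oliveira26}, give $S(13)=45$, $S(14)=51$ and $S(16)=60$.

Each such value raises the lower bound for larger $n$ through van Voorhis's
inequality $S(n)\ge S(n-1)+\lceil\log n\rceil$~\cite{Voorhis72}. (All
logarithms are to base~$2$.) The gain is only additive, however: from any fixed
starting point the inequality gives $n\log n-O(n)$, just as counting
permutations does. The order of growth $n\log n$ is correct, by the
construction of Ajtai, Koml\'os and Szemer\'edi~\cite{AKS83}, so for large $n$
the question concerns the leading constant. Kahale et al.~\cite{KLMPSS95} were
the first to move it above~$1$. By counting the comparators at which a zero
meets a one, they proved $S(n)\ge(1.12-o(1))\,n\log n$, and we know of no
published improvement. We prove the following.

\begin{theorem}\label{thm:main}
As $n\to\infty$,
\[
S(n)\ \ge\ \tfrac32\,n\log n-4n\log\log n-O(n).
\]
\end{theorem}

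The theorem applies to all sorting networks built from two-input comparators,
whatever their depth or shape. Its lower-order terms are too large for it to
say anything new about small $n$.

The idea is as follows. Take a random zero-one input with $k-1$ ones, and flip
a random zero. At every point of the network exactly one channel is affected.
This channel is uniformly distributed at the start and fixed at the end, so its
entropy must fall by $\log n$ bits. Each comparator on the way removes at most
one bit, and puts back the uncertainty about which of its two outputs is
affected. We show that, on average over $k$, at least about $2\log n$ bits are
put back in this way. The flip therefore passes at least about $3\log n$
comparators on average. There are $n$ values of $k$ and a comparator has two
inputs, which gives the constant~$3/2$.

To find the $2\log n$ bits, we run the network on two inputs with $k$ ones
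each. Their outputs agree, so all their differences must cancel at
comparators, whatever the distance between the inputs. The main step is to
bound the cancellations at one comparator, summed over all distance scales, by
the uncertainty that this comparator puts back.

Several ingredients have a history. The analysis of what a comparator receives
under zero-one inputs follows the lead of~\cite{KLMPSS95}. The entropy count is
a routing argument in the spirit of the lower bound for merging networks by
Miltersen, Paterson and Tarui~\cite{MPT96}. Pairs of inputs that differ in one
bit go back to Khrapchenko~\cite{Khrapchenko71}, and comparing an input with a
perturbed copy is the viewpoint of noise sensitivity~\cite{BKS99}. We use
Harris's correlation inequality~\cite{Harris60}, and we obtain nonnegative
terms from near-independence as in Razborov's flag algebras~\cite{Razborov07}.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:counts} presents
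the two counts and defines the certificates that link them. These are
constructed in Section~\ref{sec:cert} and applied to a single comparator in
Section~\ref{sec:transfer}. Section~\ref{sec:proof} completes the proof, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries on sorting networks}
\label{sec:prelim}

A \emph{comparator network} on $n$ channels is a sequence of
\emph{comparators}. Each names two channels, and places the smaller of their
two values on the first and the larger on the second. The \emph{size} of the
network is the length of the sequence. It is a \emph{sorting network} if its
output is always sorted. We only use inputs from $\{0,1\}^n$, which we identify
with subsets of $[n]=\{1,\ldots,n\}$.

The value on a channel at a given point of the network is a monotone Boolean
function $f$ of the input, with $f(\emptyset)=0$ and $f([n])=1$. We call such
a function a \emph{wire}. A comparator replaces two wires $a,b$ by $a\wedge b$
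and $a\vee b$. Its \emph{state} on an input $X$ is the pair of bits
\[
\st X=(a(X),b(X))\in\{00,10,01,11\}.
\]

The only external result that we need is the following.

\begin{lemma}[Harris~\cite{Harris60}]\label{lem:harris}
Let $X$ be a uniformly random subset of a finite set. If the events $A$ and $B$
are both increasing in $X$, then $\Pr[A\cap B]\ge\Pr[A]\Pr[B]$. If one is
increasing and the other decreasing, then $\Pr[A\cap B]\le\Pr[A]\Pr[B]$.
\end{lemma}

We use two kinds of random pairs of inputs.

\begin{definition}[edges and pairs]
A \emph{$k$-edge} is a uniformly random pair $Z\subset Z'$ of subsets of $[n]$
with $|Z|=k-1$ and $|Z'|=k$. For a wire $f$ and $1\le k\le n$, let
$I_k(f)=\Pr[f(Z)\ne f(Z')]$.
A \emph{$(k,r)$-pair} is a uniformly random ordered pair $(X,X')$ of
$k$-subsets of $[n]$ with $|X\setminus X'|=r$.
\end{definition}

By monotonicity, $I_k(f)=\EE f(Z')-\EE f(Z)$. This expression telescopes over
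$k$ and is linear in $f$, so
\begin{equation}\label{eq:basic}
\sum_{k=1}^n I_k(f)=1,\qquad I_k(a)+I_k(b)=I_k(a\vee b)+I_k(a\wedge b).
\end{equation}

\begin{lemma}\label{lem:flux}
For a wire $f$ and a $(k,r)$-pair $(X,X')$, we have
$\Pr[f(X)=1,\ f(X')=0]\le r\,I_k(f)$.
\end{lemma}
\begin{proof}
If $r=1$, then $(X\cap X',X)$ is a $k$-edge, and $f(X')=0$ implies
$f(X\cap X')=0$. In general, order $X\setminus X'$ and $X'\setminus X$ at
random, and pass from $X$ to $X'$ by exchanging one element at a time. Each of
the $r$ steps is a $(k,1)$-pair, and the event requires $f$ to fall from $1$ to
$0$ in one of them.
\end{proof}

Finally, $H(s)=-s\log s-(1-s)\log(1-s)$ denotes the binary entropy, and
\[
\HH(x,y)=(x+y)\,H\Bigl(\frac{y}{x+y}\Bigr)
=(x+y)\log(x+y)-x\log x-y\log y ,
\]
with $\HH(0,0)=0$. Note that $0\le\HH(x,y)\le x+y$.

\section{The two-counts approach}
\label{sec:counts}

Fix a sorting network on $n$ channels. Sums over $c$ range over its
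comparators, and $a_c,b_c$ are the wires entering~$c$. The first count follows
a single flipped bit.

\begin{lemma}\label{lem:entropy}
For every $1\le k\le n$,
\[
\sum_c\bigl(I_k(a_c)+I_k(b_c)\bigr)\ \ge\ \log n+
\sum_c\HH\bigl(I_k(a_c\vee b_c),I_k(a_c\wedge b_c)\bigr).
\]
\end{lemma}
\begin{proof}
At each point of the network, the numbers $I_k(f)$ of the $n$ current wires
form a probability distribution, by~\eqref{eq:basic}. At the inputs it is
uniform, with entropy $\log n$. At the outputs it has entropy $0$, because
sorted sequences with $k-1$ and $k$ ones differ on one fixed channel. The
comparator $c$ lowers the entropy by exactly
\[
\HH\bigl(I_k(a_c),I_k(b_c)\bigr)-
\HH\bigl(I_k(a_c\vee b_c),I_k(a_c\wedge b_c)\bigr),
\]
and the first term is at most $I_k(a_c)+I_k(b_c)$.
\end{proof}

The second count follows the differences between two inputs. For a comparator
$c$ and a $(k,r)$-pair $(X,X')$, let
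\[
t^c_k(r)=\Pr\bigl[\st X=10,\ \st{X'}=01\bigr].
\]

\begin{lemma}\label{lem:cancel}
For $1\le r\le\min(k,n-k)$, we have $\sum_c t^c_k(r)/r=1/2$.
\end{lemma}
\begin{proof}
The runs on $X$ and $X'$ differ on $2r$ channels at the start and on none at
the end. A comparator lowers this number by $2$ if its states in the two runs
are $10$ and $01$, in either order. In all other cases it leaves the number
unchanged. The two orders are equally likely, so $2r=\sum_c4t^c_k(r)$.
\end{proof}

Summing Lemma~\ref{lem:cancel} over the powers of two $r$ gives about
$\frac12\log n$. Our goal is therefore to bound $\sum_r t^c_k(r)/r$ by one
quarter of the term $\HH$ in Lemma~\ref{lem:entropy}, up to errors that are
small in total. We do so by a telescoping sum, whose steps compare the distance
$r$ with the distance $2r$. The next definition describes one step in an
idealized setting.

\begin{definition}[certificate]\label{def:cert}
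A \emph{certificate} consists of a number $T\in[\frac45,2]$ and two functions
$\omega,\psi$ on pairs of states, with the following properties.
\begin{enumerate}
\item Both functions vanish on pairs of equal states, $\psi$ has values in
$[-1,1]$, and $\omega$ is symmetric with values in $[0,1]$.
\item The values of $\omega$ have the form
\begin{gather*}
\omega(00,10)=\omega(00,01)=\omega_0,\qquad
\omega(11,10)=\omega(11,01)=\omega_1,\\
\omega(00,11)=\omega_2\le\omega_0+\omega_1,\qquad \omega(10,01)=\omega_3 .
\end{gather*}
\item Put
\[
\Phi(P,Q,Q')=\frac{\omega(P,Q)+\omega(P,Q')-\omega(Q,Q')}2
-\psi(P,Q)\psi(P,Q')-T\cdot\mathbf 1[Q=10,\,Q'=01].
\]
Let $a,b$ be any monotone Boolean functions on the subsets of a finite set $F$.
Let $X,Y$ be independent uniformly random subsets of $F$, and let
$\bar X=F\setminus X$. Then $\EE\,\Phi(\st Y,\st X,\st{\bar X})\ge0$.
\end{enumerate}
\end{definition}

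\begin{lemma}\label{lem:cert}
For every $s\in[0,1]$ there is a certificate with
$4\bigl((1-s)\omega_0+s\omega_1\bigr)\le T\,H(s)$.
\end{lemma}

The next section proves this lemma. The later sections use only its statement.

\section{Constructing the certificates}
\label{sec:cert}

Replacing $a(X),b(X)$ by the monotone functions $1-a(\bar X),1-b(\bar X)$ shows
that complementing all states turns a certificate into a certificate. This
exchanges $\omega_0$ and $\omega_1$, so we may assume $s\le\frac12$.

Since $Y$ is independent of $(X,\bar X)$, the expectation of $\Phi$ depends
only on the joint distribution of $\st X$ and $\st{\bar X}$. We write it as a
quadratic form in this distribution, and show that Harris's inequality makes
the form nonnegative.

\subsection{Representing a pair of monotone functions}

Let $a,b,X$ be as in Definition~\ref{def:cert}. The probabilities
$\Pr[\st X=P,\ \st{\bar X}=Q]$ form a symmetric matrix, whose entries and row
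sums we name as follows.
\[
\begin{array}{c|cccc|c}
 &00&10&01&11&\text{sum}\\ \hline
00&o&w_a&w_b&\pi&\delta\\
10&w_a&h_a&t&\ell_a&\alpha\\
01&w_b&t&h_b&\ell_b&\beta\\
11&\pi&\ell_a&\ell_b&i&\gamma
\end{array}
\]
Put $w=w_a+w_b$, $\ell=\ell_a+\ell_b$, $h=h_a+h_b$, $\xi=\pi-t$ and
$v=\alpha+\beta$. Thus
\begin{equation}\label{eq:sums}
\delta=o+w+t+\xi,\qquad \gamma=i+\ell+t+\xi,\qquad v=2t+w+\ell+h,\qquad
\gamma+\delta+v=1 .
\end{equation}
We also use the abbreviations
\begin{align*}
y&=2t+\ell, & z&=2\ell_a\ell_b+h_a\ell_b+h_b\ell_a, &
U_1&=\alpha\ell_b+\beta\ell_a,\\
y'&=2t+w, & z'&=2w_aw_b+h_aw_b+h_bw_a, & U_0&=\alpha w_b+\beta w_a,\\
u&=v-h/2, & M&=oy+z-iy'-z', & V&=\alpha h_b+\beta h_a .
\end{align*}
Expanding the row sums gives
\begin{equation}\label{eq:two}
\begin{aligned}
U_1-U_0&=z-z'+t(\ell-w),\\
\delta\ell-\gamma w+2(\delta-\gamma)t&=oy-iy'+(\xi-t)(\ell-w).
\end{aligned}
\end{equation}

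\subsection{Exploiting monotonicity}

When $a$ and $b$ depend on disjoint sets of variables, both $\xi$ and $M$
vanish. In general, $\xi$ controls $M$ from above.

\begin{lemma}\label{lem:mono}
We have $\xi\ge0$ and $M-\xi w\le\xi\bigl(\xi+2i+\frac94u\bigr)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:harris},
$\EE[a(X)b(X)]\ge\EE[a(X)]\,\EE[b(X)]\ge\EE[a(X)b(\bar X)]$. The outer terms
are $i+\ell+\pi$ and $i+\ell+t$, so $\xi\ge0$.

The event $\{a(X)=0,\ a(\bar X)=1\}$ is decreasing and has probability
$w_a+\pi+t+\ell_b$. Its intersection with the increasing event $\{b(X)=1\}$ has
probability $t+\ell_b$. Lemma~\ref{lem:harris} therefore gives
\[
(\alpha+\delta)(t+\ell_b)\le(\gamma+\beta)(w_a+t+\xi).
\]
Add the same inequality with $a$ and $b$ exchanged. By~\eqref{eq:two}, the
result is $M+\xi(\ell-w)\le(2\gamma+v)\xi$, that is,
\begin{equation}\label{eq:Z}
M\le2\xi(\xi+i+u).
\end{equation}
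If $\xi\le u/4+w$, the claim follows from~\eqref{eq:Z}.

Suppose then that $\xi>u/4+w$. The event $\{\st X=00\}$ is decreasing and
$\{\st{\bar X}=00\}$ is increasing, so $o\le\delta^2$. Writing this as
$o(\gamma+\delta+v)\le\delta(o+w+\pi)$ and cancelling, we obtain
$o(2t+2\ell+h+i)\le(w+\pi)^2$. In particular $oy\le(\xi+t+w)^2$. Put
$g=\ell+h/2$, so that $u=2t+w+g$ and
\begin{equation}\label{eq:z}
z\le2(\ell_a+h_a/2)(\ell_b+h_b/2)\le g^2/2 .
\end{equation}
Since $M\le oy+z$, we have
$M-\xi w\le\xi^2+\xi(2t+w)+(t+w)^2+g^2/2$. The claim now follows from
\[
\xi\bigl(\tfrac94u-2t-w\bigr)\ge
\bigl(\tfrac12t+\tfrac54w+\tfrac14g\bigr)
\bigl(\tfrac52t+\tfrac54w+\tfrac94g\bigr)\ge(t+w)^2+\tfrac12g^2 .\qedhere
\]
\end{proof}

We need a version of this bound without the term $\xi^2$.

\begin{lemma}\label{lem:amgm}
Let $m,e,\lambda,\sigma\ge0$ and $\mu=m+\frac94e$, and suppose that
$\mu^2\le4\sigma e$. Then
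\[
m(M-\xi w)+(\lambda\mu-\lambda^2e)\,\xi\ell\ \le\
\bigl(\sigma+\tfrac e2\bigr)u\xi+e\,ui+e(\xi+2i)o+2\lambda e(\ell o+z).
\]
\end{lemma}
\begin{proof}
Put $M'=M-\xi w$. If $M'\le0$, the claim holds because $\ell\le u$ and
$\lambda\mu\le2\lambda\sqrt{\sigma e}\le\sigma+\lambda^2e$.

Let $M'>0$. By~\eqref{eq:z} and $y\le u$, we have $M'\le oy+z\le u(o+u/2)$.
Together with Lemma~\ref{lem:mono}, this gives
\[
M'^2\le u\xi\bigl((\xi+2i)(o+u/2)+\tfrac94M'\bigr).
\]
Moreover, $\ell M'\le\ell(oy+z)\le u(\ell o+z)$ and $\ell^2\le u\ell$. Hence
$(M'+\lambda\xi\ell)^2\le u\xi\,\Psi$, where
\[
\Psi=(\xi+2i)(o+u/2)+\tfrac94M'+2\lambda(\ell o+z)+\lambda^2\xi\ell .
\]
It follows that
$\mu(M'+\lambda\xi\ell)\le2\sqrt{\sigma u\xi\cdot e\Psi}\le\sigma u\xi+e\Psi$,
which rearranges to the claim.
\end{proof}

\subsection{A family of certificates}

Our certificates depend on eight nonnegative parameters
$D,e,\lambda,q,\varepsilon,j,\eta,\sigma$. From these we define
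\begin{gather*}
m=D+e-q,\qquad \tau=m-\lambda e,\qquad \mu=m+\tfrac94e,\qquad
T=1+e-\varepsilon,\\
\omega_0=\tfrac14(1-D)^2,\qquad \omega_1=\tfrac14(1+D)^2+e,\qquad
\omega_2=j,\qquad \omega_3=\lambda e+D\tau,\\
\kappa_1=\varepsilon+(1-\lambda)e+D(D-\tau),\qquad
\kappa_2=\lambda e+\tau(D-\tau).
\end{gather*}
The function $\psi(P,Q)$ is given by the following table.
\[
\begin{array}{c|cccc}
P\backslash Q&00&10&01&11\\ \hline
00&0&\sqrt{\omega_0}&-\sqrt{\omega_0}&0\\
10&-(1-D)/2&0&\tau&(1+D)/2\\
01&-(1-D)/2&\tau&0&(1+D)/2\\
11&0&\sqrt{\omega_1-\eta}&-\sqrt{\omega_1-\eta}&0
\end{array}
\]

\begin{lemma}\label{lem:family}
Suppose that
\begin{equation}\label{eq:side}
\begin{gathered}
0\le\tau\le D\le1,\qquad \sigma,\omega_1,\omega_2,\omega_3\le1,\qquad
\tfrac45\le T\le2,\\
j\le\omega_0+\omega_1,\qquad \eta\le\min(q,\kappa_1,\omega_1),
\end{gathered}
\end{equation}
and that the following ten numbers are nonnegative:
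\begin{align*}
A_1&=\varepsilon+\kappa_1-j-\eta, & A_6&=2j-q-2\lambda e,\\
A_2&=\varepsilon+\kappa_2-j+\eta, & A_7&=1+\tfrac e2-\sigma+\kappa_1-j-\eta,\\
A_3&=\kappa_1+j-2q, & A_8&=1+\tfrac34e-\tfrac\sigma2-j+\eta,\\
A_4&=\varepsilon+\kappa_1-q, & A_9&=1-D-\tfrac e2-\sigma+\lambda\mu-\lambda^2e,\\
A_5&=j-e, & A_{10}&=4\sigma e-\mu^2 .
\end{align*}
Then $T,\omega,\psi$ form a certificate.
\end{lemma}
\begin{proof}
The first two properties follow from~\eqref{eq:side}. For the third, let
$R=\EE\,\Phi(\st Y,\st X,\st{\bar X})$ and $\Gamma=2\gamma\delta-\pi$. By the
independence of $Y$,
\begin{align*}
R={}&\omega_0(2\delta v-w)+\omega_1(2\gamma v-\ell)+j\Gamma
+\omega_3(2\alpha\beta-t)-Tt\\
&-\bigl(\omega_0\delta+(\omega_1-\eta)\gamma\bigr)(h-2t)\\
&-v\bigl(\omega_0o+(\omega_1-e)i-\tfrac12(1-D^2)\pi\bigr)
-\tau(1+D)U_1+\tau(1-D)U_0-\tau^2V .
\end{align*}
The second line is the contribution of $\psi$ when $\st Y\in\{00,11\}$, and the
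third is its contribution when $\st Y\in\{10,01\}$. Multiplying the linear
terms by $\gamma+\delta+v=1$ gives
\begin{align*}
2\delta v-w-\delta(h-2t)&=4\delta t+v(o+\pi)+(\delta\ell-\gamma w),\\
2\gamma v-\ell-\gamma(h-2t)&=4\gamma t+v(i+\pi)-(\delta\ell-\gamma w),\\
2\alpha\beta-t&=U_0+U_1+V-(\gamma+\delta)t,\\
\Gamma&=2(o+w)(i+\ell)+(t+\xi)(o+i-h-2t).
\end{align*}
Substitute the first three identities, and write $Tt=T(\gamma+\delta+v)t$.
Since $\omega_1-\omega_0=D+e$ and $\omega_0+\omega_1+\frac12(1-D^2)=1+e$, we
obtain
\[
R=R_0-m(U_1-U_0)-(D+e)\bigl(\delta\ell-\gamma w+2(\delta-\gamma)t\bigr),
\]
where
\[
R_0=(1+e)v\xi+\varepsilon vt+\kappa_1(\gamma+\delta)t+e\,vi+\kappa_2V+j\Gamma
+\eta\gamma(h-2t)+2\lambda eU_1 .
\]
By~\eqref{eq:two} and $D+e=m+q$, this is the same as
\[
R=R_0-m(M-\xi w)-q(oy-iy')+qt(\ell-w)+q\xi w-(D+e)\xi\ell .
\]
Now bound $m(M-\xi w)$ by Lemma~\ref{lem:amgm}, which applies because
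$m\ge\tau\ge0$ and $A_{10}\ge0$. Use also $V\ge th$, $U_1\ge z+t\ell$ and
$vi\ge ui$. Expanding by~\eqref{eq:sums} and the identity for $\Gamma$, we find
\begin{align*}
R\ge{}&2A_1t^2+A_2\,th+A_3\,to+A_4\,tw+A_5(\xi+2i)o+A_6\,o\ell
+2A_7\,\xi t+A_8\,\xi h+A_9\,\xi\ell\\
&+(1+\tfrac e2-\sigma+q)\,\xi w
+(\varepsilon+\kappa_1+q+2\lambda e-2\eta)\,t\ell
+(\kappa_1+2q+j-2\eta)\,ti\\
&+j\,\xi i+(2j+q)\,iw+2j\,w\ell+\eta(i+\ell)h .
\end{align*}
All variables are nonnegative. The coefficients in the first line are
nonnegative by hypothesis, and those in the second line by~\eqref{eq:side}.
Hence $R\ge0$.
\end{proof}

\subsection{Choosing the parameters}

For the certificates of Lemma~\ref{lem:family}, the inequality required in
Lemma~\ref{lem:cert} reads
\begin{equation}\label{eq:line}
L(s):=\frac{(1-D)^2+4(D+e)s}{T}\ \le\ H(s).
\end{equation}
Four fixed choices cover $0\le s\le\frac5{16}$, and one that varies with $s$
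covers the rest.

\begin{table}[t]
\small
\[
\begin{array}{c|c|c|c|c}
\text{range of }s&[0,\,0.08]&[0.08,\,0.18]&[0.18,\,0.25]&[0.25,\,0.3125]\\ \hline
D&1&0.6&0.4&0.3\\
e&0&0.1&0.065&0.04\\
\lambda&1&1&1&0.75\\
q&1&0.36&0.105&0.042\\
\varepsilon&0.2&0.122&0.042&0.016\\
j&0.8&0.382&0.126&0.051\\
\eta&0.6&0.078&0&0\\
\sigma&0&0.81&0.99&0.945\\ \hline
\tau&0&0.24&0.295&0.268\\
\mu&0&0.565&0.50625&0.388\\
\kappa_1&1.2&0.338&0.084&0.0356\\
\kappa_2&0&0.1864&0.095975&0.038576\\
T&0.8&0.978&1.023&1.024\\ \hline
A_1&0&0&0&0.0006\\
A_2&0&0.0044&0.011975&0.003576\\
A_3&0&0&0&0.0026\\
A_4&0.4&0.1&0.021&0.0096\\
A_5&0.8&0.282&0.061&0.011\\
A_6&0.6&0.204&0.017&0\\
A_7&0.8&0.118&0.0005&0.0596\\
A_8&0.8&0.366&0.42775&0.5065\\
A_9&0&0.005&0.01875&0.0035\\
A_{10}&0&0.004775&0.0011109375&0.000656\\ \hline
L\text{ at the ends}&0,\ 0.4&0.3927,\ 0.6790&0.6792,\ 0.8065&0.8106,\ 0.8936\\
H\text{ at the ends}&0,\ 0.4021&0.4021,\ 0.6800&0.6800,\ 0.8112&0.8112,\ 0.8960
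\end{array}
\]
\caption{Certificates for $s\le5/16$. The values of $L$ are rounded up and
those of $H$ are rounded down. All other entries are exact.}
\label{tab:cert}
\end{table}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
For $s\le\frac5{16}$, use Table~\ref{tab:cert}. Each column satisfies the
hypotheses of Lemma~\ref{lem:family}, and satisfies~\eqref{eq:line} at both
ends of its range. Since $L$ is affine and $H$ is concave,
\eqref{eq:line} holds on the whole range.

For $\frac5{16}\le s\le\frac12$, put $x=1-2s\in[0,\frac38]$ and choose
\[
D=\frac{2x}3,\quad e=\frac{D^2}{4-7D},\quad \lambda=\frac34,\quad q=\frac e2,
\quad\varepsilon=\frac{3e}8,\quad j=e,\quad\eta=0,\quad\sigma=1-\frac D4+e .
\]
Then $D\le\frac14$ and $e\le D/9$. We have $\tau=D-\frac e4$,
$\mu=D+\frac{11}4e$, $\kappa_1=\frac58e+\frac14De$,
$\kappa_2=\frac34e+\frac14\tau e$ and $T=1+\frac58e$, so~\eqref{eq:side} holds.
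Furthermore, $A_5=A_6=A_9=0$, and
\begin{gather*}
A_1=\tfrac14De,\qquad A_2=\tfrac18e+\tfrac14\tau e,\qquad A_3=\kappa_1,\qquad
A_4=\tfrac12e+\tfrac14De,\\
A_7=\tfrac14D-\tfrac78e+\tfrac14De,\qquad A_8=\tfrac12+\tfrac18D-\tfrac34e,
\qquad A_{10}=e\bigl(\tfrac12D-\tfrac{57}{16}e\bigr)
\end{gather*}
are all nonnegative. So Lemma~\ref{lem:family} gives a certificate.

It remains to check~\eqref{eq:line}. For $0\le x\le\frac38$,
\[
1-H(s)=\frac1{\ln2}\sum_{p\ge1}\frac{x^{2p}}{2p(2p-1)}
\le\frac1{\ln 2}\Bigl(\frac{x^2}2+\frac{x^4}{12}+\frac{x^6}{30(1-x^2)}\Bigr)
\le\frac{13}{18}x^2+\frac2{15}x^4\le\frac45x^2 .
\]
Also $T\,L(s)=1-\frac89x^2+2e(1-x)$ and $e=2x^2/(18-21x)$. Therefore
\begin{align*}
T\bigl(H(s)-L(s)\bigr)
&\ge\frac{x^2}6-\frac{2x^4}{15}-e\Bigl(\frac{11}8-2x+\frac{x^2}2\Bigr)\\
&=\frac{x^2}{18-21x}\Bigl(\frac14+\frac x2-\frac{17}5x^2+\frac{14}5x^3\Bigr).
\end{align*}
The cubic is concave on $[0,\frac38]$ and positive at both ends of this
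interval, which proves~\eqref{eq:line}.
\end{proof}

\section{Applying the certificates to a comparator}
\label{sec:transfer}

Certificates concern uniformly random subsets, whereas Lemmas~\ref{lem:entropy}
and~\ref{lem:cancel} concern subsets of a fixed size. In this section we pass
from one to the other, at a cost that is small when summed over $k$.

Let $k_0=\lceil n/\log n\rceil$ and $K=\{k_0,\ldots,n-k_0\}$. Let $r_0$ be the
least power of two that is at least $\log^2n$, and let $r_1$ be the greatest
power of two that is at most $n/\log^2n$. We take $n$ large enough that
$r_0<r_1\le k_0/4$.

Throughout the section we fix one comparator, with incoming wires $a,b$, and
write $t_k(r)$ for $t^c_k(r)$. Given a certificate, we put
\[
W_k(r)=\tfrac12\,\EE\,\omega(\st X,\st{X'})\ge0,
\]
where $(X,X')$ is a $(k,r)$-pair.

\subsection{Doubling the distance}

\begin{lemma}\label{lem:double}
For each $1\le r\le r_1$ there are numbers $\theta_k(r)\ge0$, $k\in K$, with
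$\sum_{k\in K}\theta_k(r)\le11\sqrt r$, such that for every $k\in K$ and every
certificate,
\[
T\,t_k(2r)\le2W_k(r)-W_k(2r)+\frac{4r^2}{k_0}\bigl(I_k(a)+I_k(b)\bigr)
+6\,\theta_k(r).
\]
\end{lemma}
\begin{proof}
Let $\vec n=(n_1,n_2,n_3,n_4)$ be nonnegative integers with sum $4r$. Choose
disjoint subsets $Z,F_1,\ldots,F_4$ of $[n]$ uniformly at random, subject to
$|Z|=k-2r$ and $|F_p|=n_p$. Put
\[
Y=Z\cup F_1\cup F_2,\qquad X=Z\cup F_2\cup F_3,\qquad X'=Z\cup F_1\cup F_4 .
\]
We call $(Y,X,X')$ the \emph{balanced triple} when $\vec n=(r,r,r,r)$. We call
it the \emph{cube triple} when $\vec n$ is itself random, and counts the
results of $4r$ independent uniform choices from $\{1,2,3,4\}$. Let
$\theta_k(r)$ be the total variation distance between the distributions of
$(\st Y,\st X,\st{X'})$ in the two cases. It does not depend on any
certificate.

\emph{The two triples are close.}
Fix $\vec n$, and move a random element of some $F_p$ to another $F_{p'}$. The
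resulting sets are again uniform, subject to their new sizes. Each of $Y,X,X'$
either stays the same, or gains or loses one element. In the latter case, by
symmetry, its old and new values form a $(k+\nu)$-edge, where $\nu$ does not
depend on $k$. Its state then changes with probability at most
$I_{k+\nu}(a)+I_{k+\nu}(b)$, and by~\eqref{eq:basic} these probabilities sum to
at most $2$ over $k\in K$. So the total variation distances caused by one move
sum to at most $6$. It takes $\frac12\sum_p|n_p-r|$ moves to reach $(r,r,r,r)$.
In the cube triple each $n_p$ has mean $r$ and variance $3r/4$, so the expected
number of moves is at most $\sqrt{3r}$. Hence
$\sum_k\theta_k(r)\le6\sqrt{3r}\le11\sqrt r$.

\emph{The certificate applies to the cube triple.}
Condition on $Z$ and $F=F_1\cup\cdots\cup F_4$. Then $X\cap F$ and $Y\cap F$
are independent uniform subsets of $F$, and $X'\cap F$ is the complement of
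$X\cap F$. The restrictions of $a$ and $b$ are monotone, so $\EE\,\Phi\ge0$ for
the cube triple. The values of $\Phi$ lie in an interval of length $6$, and
thus $\EE\,\Phi\ge-6\theta_k(r)$ for the balanced triple. In that triple,
$(Y,X)$ and $(Y,X')$ are $(k,r)$-pairs and $(X,X')$ is a $(k,2r)$-pair.
Therefore
\begin{equation}\label{eq:bal}
T\,t_k(2r)\le2W_k(r)-W_k(2r)
-\EE\bigl[\psi(\st Y,\st X)\,\psi(\st Y,\st{X'})\bigr]+6\theta_k(r),
\end{equation}
where the expectation refers to the balanced triple.

\emph{This expectation is almost nonnegative.}
Let $B=\lfloor k_0/r\rfloor$, so that $B-1\ge k_0/(2r)$. Given a uniform
$k$-set $Y$, choose $B$ disjoint blocks uniformly at random, each with $r$
elements inside $Y$ and $r$ outside. Let $X_p$ be the symmetric difference of
$Y$ and the $p$-th block, and let $\psi_p=\psi(\st Y,\st{X_p})$. For $p\ne p'$,
the triple $(Y,X_p,X_{p'})$ is distributed as the balanced triple. Hence
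\[
0\le\EE\Bigl(\sum_p\psi_p\Bigr)^2=B\,\EE\psi_1^2+B(B-1)\,\EE[\psi_1\psi_2].
\]
By Lemma~\ref{lem:flux},
$\EE\psi_1^2\le\Pr[\st Y\ne\st{X_1}]\le2r(I_k(a)+I_k(b))$. It follows that
$-\EE[\psi_1\psi_2]\le4r^2(I_k(a)+I_k(b))/k_0$. Inserting this
into~\eqref{eq:bal} proves the lemma.
\end{proof}

\subsection{Summing over the scales}

Let $G_k=\sum_r t_k(r)/r$, where $r$ ranges over the powers of two with
$r_0<r\le r_1$.

\begin{lemma}\label{lem:one}
For every comparator,
\[
\sum_{k\in K}G_k\ \le\
\frac14\sum_{k\in K}\HH\bigl(I_k(a\vee b),I_k(a\wedge b)\bigr)
+\frac54\sum_{k\in K}\frac{t_k(r_0)}{r_0}+\frac{150}{\log n}.
\]
\end{lemma}
\begin{proof}
Fix $k\in K$. Take the certificate of Lemma~\ref{lem:cert} for
\[
s=\frac{I_k(a\wedge b)}{I_k(a\vee b)+I_k(a\wedge b)},
\]
or for any $s$ if the denominator is zero. Divide the inequality of
Lemma~\ref{lem:double} by $2r$, and sum over the powers of two with
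$r_0\le r<r_1$. The terms $W_k(r)/r-W_k(2r)/(2r)$ telescope, and
$\sum_r2r/k_0\le2r_1/k_0\le2/\log n$. Since $W_k(r_1)\ge0$, we get
\begin{equation}\label{eq:tele}
T\,G_k\le\frac{W_k(r_0)}{r_0}+\frac{2(I_k(a)+I_k(b))}{\log n}
+\sum_r\frac{3\theta_k(r)}r .
\end{equation}
Let $(X,X')$ be a $(k,r_0)$-pair. Since $\omega_2\le\omega_0+\omega_1$ and
$\omega_3\le1$,
\[
W_k(r_0)\le\omega_0\Pr\bigl[(a\vee b)(X)>(a\vee b)(X')\bigr]
+\omega_1\Pr\bigl[(a\wedge b)(X)>(a\wedge b)(X')\bigr]+t_k(r_0).
\]
By Lemma~\ref{lem:flux} and the choice of the certificate,
\[
\frac{W_k(r_0)}{r_0}\le\omega_0I_k(a\vee b)+\omega_1I_k(a\wedge b)
+\frac{t_k(r_0)}{r_0}
\le\frac T4\,\HH\bigl(I_k(a\vee b),I_k(a\wedge b)\bigr)+\frac{t_k(r_0)}{r_0}.
\]
Insert this into~\eqref{eq:tele}, divide by $T\ge\frac45$, and sum over
$k\in K$. By~\eqref{eq:basic} and Lemma~\ref{lem:double}, the last two terms
of~\eqref{eq:tele} contribute at most
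\[
\frac54\Bigl(\frac4{\log n}+\frac{33}{(1-2^{-1/2})\sqrt{r_0}}\Bigr)
\le\frac{150}{\log n}.\qedhere
\]
\end{proof}

\section{Proving the lower bound for $n$ inputs}
\label{sec:proof}

We can now combine the two counts.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a sorting network of size $N$ on $n$ channels, with $n$ large. Put
\[
\Lambda=\log(r_1/r_0),\qquad
\Sigma=\sum_{k\in K}\sum_c
\HH\bigl(I_k(a_c\vee b_c),I_k(a_c\wedge b_c)\bigr).
\]
Each $G_k$ is a sum over $\Lambda$ scales. Summing Lemma~\ref{lem:one} over the
comparators, and applying Lemma~\ref{lem:cancel} to both sides, gives
\[
\frac{|K|\,\Lambda}2\le\frac\Sigma4+\frac58|K|+\frac{150N}{\log n}.
\]
Summing Lemma~\ref{lem:entropy} over $k\in K$, and applying~\eqref{eq:basic},
gives
\[
2N\ge|K|\log n+\Sigma .
\]
Eliminating $\Sigma$, we obtain
\[
\Bigl(2+\frac{600}{\log n}\Bigr)N\ \ge\
|K|\Bigl(\log n+2\Lambda-\frac52\Bigr).
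\]
Here $|K|=n-O(n/\log n)$ and $\Lambda\ge\log n-4\log\log n-2$. Hence
$N\ge\frac32n\log n-4n\log\log n-O(n)$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

Sorting networks need at least $(\frac32-o(1))\,n\log n$ comparators, which
raises the constant $1.12$ of~\cite{KLMPSS95}. Merge sort uses at most
$n\log n$ comparisons, so fixing the comparisons in advance costs at least one
half more, asymptotically. The true value of $\liminf S(n)/(n\log n)$ remains
open.

\end{document}
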